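# A Short Proof of the Error Bound for Constrained Particle Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Amor, Bouaynaya, Shterenberg and Chebbi studied a particle filter that truncates its current distribution before each sampling step. They showed that if every truncation discards mass at most $\eta$, and the likelihood is bounded above and away from zero, then the error at time $t$ is at most $\eta C_t$ in the limit of many particles. This letter gives a shorter, self-contained proof. It carries a single one-sided inequality through the filter, using one change of test function per time step. It uses no distance between measures, no telescoping decomposition, and neither of the continuity assumptions of the original theorem. The resulting constant is smaller than the original one. Under the same assumptions, the argument also determines the exact worst-case limiting error.**

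***Index Terms*—Constrained Particle Filter; Truncation; Almost Sure Error Bound.**

## I. Introduction

In tracking, navigation and process control, the hidden state is often known to lie in a prescribed region. A particle filter [1] can use this knowledge by discarding inadmissible particles [2], or by sampling from a truncated distribution [3]. Truncation introduces a bias, so the convergence theory of the ordinary filter [4] does not apply directly.

Amor, Bouaynaya, Shterenberg and Chebbi bounded this bias [5, Theorem 1]. They assume a Feller transition kernel, a continuous likelihood bounded above and away from zero, and truncations that each keep mass at least $1-\eta$. Their conclusion is that the limiting error on a bounded continuous function $\varphi$ is at most $\eta C_t\|\varphi\|$. The proof splits the error into five terms. These are controlled by a variation estimate for truncation, Lipschitz estimates for prediction and update, and a convergence property of sampling taken from [4].

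We know of no other published proof of that theorem, but two general methods can be adapted to it. The first chooses a distance between random measures, estimates each operator in that distance, and applies the triangle inequality [6], [7]. The second writes the error as a telescoping sum along the Feynman–Kac semigroup [8]. Del Moral and Gerber [9] recently used such a sum to obtain time-uniform perturbation bounds under further conditions on the model. Related truncation schemes, which modify the likelihood or the kernel, are analysed in [10] and [11].

In this letter, we prove the theorem by bounding only *from above* the integrals of functions with values in $[0,1]$. For such functions, truncation adds at most $\eta$. Prediction and update are handled together by replacing the test function with another $[0,1]$-valued function that has the same exact mean one step earlier. The lower bound comes from exchanging $\psi$ and $1-\psi$. Hoeffding's inequality and the Borel–Cantelli lemma are the only probabilistic tools.

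The change of test function is borrowed. It is the action of Del Moral's selection transition [8], and identity (8) below is a known route to Lipschitz estimates for Bayes' rule [12]. It is also a form of the usual device of centring the test function, found for example in [13]. Our contribution is the one-sided induction built on it. This makes the separate operator estimates and the error decomposition unnecessary (Theorem 1), and it yields the exact worst case under the same bounds on likelihood and discarded mass (Theorem 2).

## II. Constrained Particle Filtering

### A. State-Space Model

The state space is $\mathbb R^n$. We write $(\mu,\varphi)=\int\varphi\,d\mu$ and $\|\varphi\|=\sup|\varphi|$, and $C_b(\mathbb R^n)$ denotes the bounded continuous functions.

The state is a Markov chain with initial law $\nu_0$ and transition kernels $K_t$. The observations are fixed, and $g_t(x)$ is the likelihood of the $t$-th observation. We assume that $g_t$ is Borel and that

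$$0<\inf g_t\le\sup g_t<\infty,\qquad \rho_t:=\frac{\sup g_t}{\inf g_t}.\tag{1}$$

Both bounds are standing assumptions in [5, Section III-B]. The prediction map $b_t$ and the update map $a_t$ are defined by

$$(b_t\mu,\varphi)=(\mu,K_t\varphi),\qquad (a_t\mu,\varphi)=\frac{(\mu,g_t\varphi)}{(\mu,g_t)},$$

where $K_t\varphi(x)=\int\varphi(z)K_t(dz|x)$. The optimal filter is $\nu_t=a_tb_t\nu_{t-1}$.

### B. Truncation and Sampling

Fix $0\le\eta<1$. To every probability measure $\mu$, a truncation rule assigns a Borel set $I=I(\mu)$ and a measure $T\mu$ with

$$\mu(I)\ge1-\eta,\qquad T\mu(A)=\frac{\mu(A\cap I)}{\mu(I)}.\tag{2}$$

As in [5], the mass condition refers to the measure being truncated. The rule is taken to be measurable, so that the algorithm is well defined, and is otherwise arbitrary.

Let $c^N\mu$ be the empirical measure of $N$ points which, given $\mu$ and all earlier draws of the run, are independent with law $\mu$. Put $S^N=c^N\circ T$.

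### C. The Constrained Filter

The filter of [5, Eq. (17)] starts from $\widehat\nu_0^N=\nu_0$ and computes

$$\pi_t^N=S^Nb_t\widehat\nu_{t-1}^N,\qquad \widehat\nu_t^N=S^Na_t\pi_t^N.\tag{3}$$

The runs for different $N$ are defined on one probability space and may depend on each other in any way. Every $\limsup$ below is taken as $N\to\infty$.

## III. Error Bounds

### A. One Constrained Sampling Step

We use Hoeffding's inequality [14] in the following form. The average of $N$ independent $[0,1]$-valued random variables exceeds its expectation by $s>0$ or more with probability at most $e^{-2Ns^2}$.

**Lemma 1.** *Let $\mu^N$ be random probability measures, let $\psi:\mathbb R^n\to[0,1]$ be Borel, and set $\ell=\limsup\,(S^N\mu^N,\psi)$. Almost surely,*

$$\ell-\eta\ \le\ (1-\eta)\,\ell\ \le\ \limsup\,(\mu^N,\psi).\tag{4}$$

*Proof.* Condition on $\mu^N$ and apply Hoeffding's inequality. The probability that $(S^N\mu^N,\psi)$ exceeds $(T\mu^N,\psi)+N^{-1/4}$ is at most $e^{-2\sqrt N}$, which is summable. By Borel–Cantelli, $\ell\le\limsup\,(T\mu^N,\psi)$ almost surely. Since $(1-\eta)T\mu\le\mu$ by (2), the second inequality follows. The first holds because $\ell\le1$. ∎

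### B. The Filtering Error

**Theorem 1.** *Assume (1) and (2). Put $C_0=0$ and $C_t=2+2\rho_t+\rho_tC_{t-1}$. For every $t$ and every bounded Borel function $\varphi$, almost surely,*

$$\limsup\,\big|(\widehat\nu_t^N-\nu_t,\varphi)\big|\le\eta\,C_t\,\|\varphi\|.\tag{5}$$

*Moreover, on a single event of probability one, (5) holds for all $t$ and all $\varphi\in C_b(\mathbb R^n)$.*

*Proof.* Multiplying $g_t$ by a constant does not change $a_t$, so assume $1/\rho_t\le g_t\le1$. Set $e_t=\eta C_t/2$, so that $e_t=\rho_t(e_{t-1}+\eta)+\eta$. We show by induction on $t$ that, for every Borel $\psi:\mathbb R^n\to[0,1]$, almost surely,

$$\limsup\,(\widehat\nu_t^N,\psi)\le(\nu_t,\psi)+e_t.\tag{6}$$

For $\|\varphi\|=1$, the two choices $\psi=(1\pm\varphi)/2$ in (6) give (5), and the general case follows by scaling.

At $t=0$, (6) is an equality. For $t\ge1$, put

$$m=(\nu_t,\psi),\qquad \chi=g_t\psi+(1-g_t)\,m.\tag{7}$$

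Then $\chi$ and $K_t\chi$ take values in $[0,1]$. As $\chi-m=g_t(\psi-m)$, every probability measure $\mu$ satisfies

$$(\mu,\chi)-m=(\mu,g_t)\,\big[(a_t\mu,\psi)-m\big].\tag{8}$$

For $\mu=b_t\nu_{t-1}$ the bracket vanishes, so $(\nu_{t-1},K_t\chi)=m$. Hence, almost surely,

$$\begin{aligned}
\limsup\,(b_t\widehat\nu_{t-1}^N,\chi)&\le m+e_{t-1}&&\text{by (6) at time }t-1\text{ for }K_t\chi,\\
\limsup\,(\pi_t^N,\chi)&\le m+e_{t-1}+\eta&&\text{by Lemma 1},\\
\limsup\,(a_t\pi_t^N,\psi)&\le m+\rho_t(e_{t-1}+\eta)&&\text{by (8) and }(\pi_t^N,g_t)\ge1/\rho_t,\\
\limsup\,(\widehat\nu_t^N,\psi)&\le m+e_t&&\text{by Lemma 1}.
\end{aligned}$$

This proves (6), and with it (5).

For the last assertion, partition $\mathbb R^n$ into the half-open dyadic cubes of side $2^{-j}$ in $[-j,j)^n$ and the complement of that box. Let $D_j$ be the finite set of functions that are constant on each cell and take values in $[0,1]\cap2^{-j}\mathbb Z$. On one event of probability one, (6) holds for all $t$ and all members of $\bigcup_jD_j$. Given a continuous $\psi:\mathbb R^n\to[0,1]$, let $\psi_j$ be the least member of $D_j$ with $\psi_j\ge\psi$. Then $\psi_j\to\psi$ pointwise, so on that event dominated convergence gives

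$$\limsup\,(\widehat\nu_t^N,\psi)\le(\nu_t,\psi_j)+e_t\ \xrightarrow[j\to\infty]{}\ (\nu_t,\psi)+e_t.\qquad∎$$

Theorem 1 contains [5, Theorem 1] and does not require $K_t$ to be Feller or $g_t$ to be continuous. The initialization is also flexible. By Lemma 1, the proof applies to $\widehat\nu_0^N=c^N\nu_0$ with $C_0=0$, and to $\widehat\nu_0^N=S^N\nu_0$ with $C_0=2$.

The recursion in [5] has $\rho_t(1+\rho_t)$ in both places where ours has $\rho_t$. For $\rho_t\equiv2$, it gives $C_3=602$, against $42$ here. The factor $\rho_t$ for a single Bayes update is already known in total variation; see, for example, [15]. The recursion in [5] is printed with an additional factor $\eta$. We read this as a misprint, since Theorem 2 below excludes a bound of order $\eta^2$.

The proof of the main theorem is now complete. The rest of the letter shows that its constant is optimal. Keeping the multiplicative half of (4) gives a sharper recursion, analogous to the updating of contaminated priors in robust Bayesian analysis [16]. Define $L_t=L_t(\eta)$ by

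$$L_0=1,\qquad L_t=\frac1{1-\eta}\left[1+\rho_t\left(\frac{L_{t-1}}{1-\eta}-1\right)\right].\tag{9}$$

**Theorem 2.** *Assume (1) and (2). For every $t$ and every bounded Borel function $\varphi$, almost surely,*

$$\limsup\,\big|(\widehat\nu_t^N-\nu_t,\varphi)\big|\le2\,(1-1/L_t)\,\|\varphi\|.\tag{10}$$

*Given $0<\eta<1$ and $\rho_1,\dots,\rho_t\ge1$, no smaller constant is valid for all models and truncation rules satisfying (1) and (2). This remains true for Feller kernels, continuous likelihoods, truncation to intervals, and $\varphi\in C_b(\mathbb R)$. In the same class, $C_t$ is the least constant independent of $\eta$ for which (5) holds.*

*Proof of (10).* We claim that $\limsup\,(\widehat\nu_t^N,\psi)\le L_t(\nu_t,\psi)$ almost surely, for every Borel $\psi:\mathbb R^n\to[0,1]$. This is clear at $t=0$. For $t\ge1$, take $m$ and $\chi$ from (7). With the second inequality of (4), the four lines in the proof of Theorem 1 have the successive right-hand sides

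$$mL_{t-1},\qquad \frac{mL_{t-1}}{1-\eta},\qquad m+\rho_tm\left(\frac{L_{t-1}}{1-\eta}-1\right),\qquad mL_t.$$

This proves the claim. Writing $\ell=\limsup\,(\widehat\nu_t^N,\psi)\le1$, we obtain $\ell-(\nu_t,\psi)\le\ell-\ell/L_t\le1-1/L_t$. For $\|\varphi\|=1$, take $\psi=(1\pm\varphi)/2$. ∎

The optimality statements are proved in the next section.

## IV. An Extremal Example

Fix $0<\eta<1$ and choose $p$ with $p<\eta<p(2-p)$. Every $p<\eta$ sufficiently close to $\eta$ qualifies. On $\mathbb R$, let $\lambda(x)=\max(0,1-|x|)$ and $\nu_0=\delta_0$, and define

$$\begin{aligned}
\kappa&=(1-p)^2\delta_0+p(1-p)\delta_1+p\,\delta_2,\\
K_t(\cdot|x)&=\lambda(x)\kappa+(1-\lambda(x))\delta_2,\\
g_t(x)&=1+(\rho_t-1)\lambda(x-2).
\end{aligned}$$

The kernel is Feller. It sends $0$ to $\kappa$, and it sends both $1$ and $2$ to $\delta_2$. The likelihood is continuous with ratio $\rho_t$, and $g_t(0)=g_t(1)=1$, $g_t(2)=\rho_t$. Let $I(\mu)$ be the first of the intervals $[0,0]$, $[0,1]$, $\mathbb R$ that has $\mu$-mass at least $1-\eta$.

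*The constrained filter.* Suppose $\widehat\nu_{t-1}^N=\delta_0$. Prediction gives $\kappa$. Since $(1-p)^2<1-\eta<1-p$, truncation gives $(1-p)\delta_0+p\delta_1$. The sampled particles therefore lie in $\{0,1\}$, and the update leaves their weights equal. If the fraction at $1$ is at most $\eta$, the second truncation removes it and $\widehat\nu_t^N=\delta_0$. By Hoeffding's inequality and a union bound over time,

$$\Pr\big(\widehat\nu_t^N\ne\delta_0\big)\le t\,e^{-2N(\eta-p)^2}.$$

Thus, almost surely, $\widehat\nu_t^N=\delta_0$ for all large $N$.

*The optimal filter.* The measure $\nu_t$ is supported on $\{0,1,2\}$. Its mass $q_t$ at $0$ satisfies $q_0=1$ and

$$q_t=\frac{(1-p)^2q_{t-1}}{(1-p)q_{t-1}+\rho_t\big[1-(1-p)q_{t-1}\big]}.$$

Taking reciprocals gives (9) with $p$ in place of $\eta$, so $q_t=1/L_t(p)$.

The function $\varphi=2\lambda-1$ has norm one, and its limiting error is

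$$(\delta_0-\nu_t,\varphi)=2\big(1-1/L_t(p)\big).$$

Letting $p\uparrow\eta$ shows that the constant in (10) cannot be lowered. Finally, (9) gives $L_t(0)=1$ and $L_t'(0)=1+\rho_t+\rho_tL_{t-1}'(0)$, so $L_t'(0)=C_t/2$. Hence $2(1-1/L_t(\eta))/\eta\to C_t$ as $\eta\to0$, and $C_t$ cannot be lowered either. This completes the proof of Theorem 2. ∎

## V. Conclusion

For likelihoods bounded above and away from zero, and truncations that each discard mass at most $\eta$, the error bound of [5] follows from one sampling lemma and a four-line induction step (Theorem 1). The same step gives the exact worst-case limiting error under these assumptions (Theorem 2). In particular, the exponential growth of $C_t$ for a fixed likelihood ratio $\rho>1$ is unavoidable. Bounds that are uniform in time and vanish with $\eta$ need further conditions on the model, such as those in [9]–[11].
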